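# Learning Shuffle Ideals with Kernels and Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal shuffle ideal consists of the strings that contain a given pattern as a subsequence. In experiments with random patterns, Chen found that a simple greedy heuristic learns these languages better than a kernel machine does. We ask whether another kernel could close the gap. For uniform strings of length $n$ over $s$ symbols and a random pattern of length $\lceil n/s\rceil$, we prove that every kernel machine with $2^{o(\sqrt n)}$ examples has squared error at least $1-\frac2\pi\arcsin\frac1{s+1}-o(1)$. A predictor that sees no data achieves the same error. The exponent is sharp: $2^{O(\sqrt n)}$ features approximate all extended shuffle ideals under all product distributions. The greedy heuristic needs only $O(n\log n)$ examples. The same analysis gives a lower bound for the hinge loss. It also shows that any constant rate of Massart label noise makes shuffle ideals hard in the statistical query model, even under the uniform distribution.

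## 1 Introduction

Regular languages can be learned by recovering their structure or by separating their strings linearly in a feature space. Both approaches apply to shuffle ideals. Angluin et al. [1] recover the pattern from statistical queries under the uniform distribution, and Chen [3] extends this to i.i.d. and certain Markovian strings. Kontorovich, Cortes and Mohri [13] show that the subsequence kernel separates every piecewise testable language, hence every shuffle ideal.

Chen also compares the two approaches experimentally, on text data labeled by a random pattern of length $\lceil n/s\rceil$. A greedy heuristic is more accurate than a kernel machine. The experiment does not tell us whether that kernel was just a poor choice. In this paper we ask *how much any kernel can learn about the pattern*. For uniform strings and squared error, the answer is asymptotically nothing until the sample size reaches $2^{\Theta(\sqrt n)}$.

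We know of no earlier superpolynomial bound for this problem. DiCicco and Reichman [6] determine the rank and the communication complexity of subsequence containment, but these are worst-case quantities. The usual route to average-case kernel lower bounds is a large family of nearly orthogonal targets ([10, 11]). It gives only polynomial bounds here, because the statistical query dimension is polynomial ([1, 2]). Separations between kernels and adaptive learners are known for problems designed for that purpose ([14, 17]). Ours holds for a random member of a classical family, with a sharp exponent and an exact limiting error.

The picture behind the proof is Tsirelson's [19]: coalescing random walks are noise sensitive, and their spectral sets resemble Brownian zero sets. His results do not apply directly, since all our walks are driven by the same two strings. We also use the spectral set viewpoint of [8], the control of spectral tails by discrete derivatives as in [18], and the nested acceptance sets of [15]. The passage from a bounded function without low-degree part to a noisy learning lower bound follows [5].

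Section 2 contains the preliminaries. Section 3 presents the main lower bound and the matching upper bound. Section 4 treats the hinge loss and noisy labels, and Section 5 the greedy heuristic. Complete proofs are in the appendices.

## 2 Preliminaries

The alphabet $\Sigma$ has fixed size $s\ge2$. Constants $c,C>0$ may depend on $s$ and may change from line to line. Put
$$L=\lceil n/s\rceil,\quad v=\frac{s-1}{s^2},\quad \rho=\frac1{s+1},\quad \alpha=1-\frac2\pi\arcsin\rho,\quad \beta=\frac1\pi\arctan\sqrt s .$$
For $s=2$ we have $\alpha\approx0.784$ and $\beta\approx0.304$. For $s=8$, the value used in [3], we have $\alpha\approx0.929$ and $\beta\approx0.392$.

**Definition 1 (Random target)** *The text $x\in\Sigma^n$ and the pattern $u\in\Sigma^L$ are independent and uniform. The label $f(x,u)=f_u(x)$ is $+1$ if $u$ is a subsequence of $x$, written $u\sqsubseteq x$, and $-1$ otherwise. The data-free predictor is $h(x)=\mathbf E_uf(x,u)$.*

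In an *extended* shuffle ideal, each pattern position holds a set of symbols, any of which may be matched. Inner products are $\langle g,g'\rangle=\mathbf E_x\,gg'$. The norm $\|\cdot\|$ is the $L^2$ norm over all arguments.

**Definition 2 (Kernel machine)** *Given examples $x^1,\dots,x^N$ and their labels, a kernel machine outputs a function in the span of $1,K(x^1,\cdot),\dots,K(x^N,\cdot)$. The kernel $K$ may depend on the unlabeled sample. The coefficients are arbitrary.*

When convenient we extend $x$ and $u$ to infinite uniform strings. Let $T(w)$ be the position at which the leftmost embedding of $w$ in $x$ ends. The *pointer* $p_i$ is the largest $j$ with $u[1,j]\sqsubseteq x[1,i]$, and $u_{p_i+1}$ is the *awaited symbol*. Thus $f=+1$ if and only if $p_n\ge L$. The next text symbol always matches the awaited one with probability $1/s$, which gives a classical fact.

**Lemma 1 ([4])** *For every fixed pattern, the increments of the pointer are independent Bernoulli variables of mean $1/s$ and variance $v$. In particular, the pointer's path is independent of the pattern.*

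We use the orthogonal (Efron–Stein) decomposition $F=\sum_{J\subseteq[L]}F_J$ in the coordinates of the *pattern* ([16, Chapter 8]). Let $\mathbf E_j$ average over $u_j$, and let $D_S=\prod_{j\in S}(1-\mathbf E_j)$. A *$\theta$-noisy copy* of $u$ resamples each symbol independently with probability $\theta$, and $A_\theta$ averages over such a copy. Then
$$\|D_SF\|^2=\sum_{J\supseteq S}\|F_J\|^2,\qquad A_\theta F=\sum_J(1-\theta)^{|J|}F_J .$$

**Definition 3 (Spectral set)** *The random set $\mathbf J$ has law $\Pr[\mathbf J=J]=\|f_J\|^2$. For a set $J$, let $H_\ell(J)$ be the number of blocks $((r-1)\ell,r\ell]$ that meet $J$. The gaps of a set are the differences between its consecutive elements.*

Besides the inequalities of Hoeffding, Azuma and Bernstein, we use two facts about martingale differences $\xi_b$.

- **Central limit theorem** ([9, Theorem 3.2 and Corollary 3.1]). Suppose the differences in the $n$-th row of an array are bounded by $\epsilon_n\to0$. If the sum of their squares, or of their conditional variances, tends in probability to a constant $\sigma^2$, then their sum tends in law to $\mathcal N(0,\sigma^2)$.
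- **Freedman's inequality** ([7]). Suppose $|\xi_b|\le\Lambda$. The probability that $|\sum\xi_b|\ge y$ while the conditional variances sum to at most $V$ is at most $2\exp(-y^2/(2V+2\Lambda y))$.

## 3 Learning shuffle ideals from a fixed feature space

### 3.1 A lower bound for uniform strings

**Theorem 1** *For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, every linear space $\mathcal V$ of functions on $\Sigma^n$ with $\dim\mathcal V\le2^{c\sqrt n}$ satisfies*
$$\mathbf E_u\min_{g\in\mathcal V}\|f_u-g\|^2\ge\alpha-\epsilon .$$
*The data-free predictor satisfies $\mathbf E_u\|f_u-h\|^2\to\alpha$.*

The proof, in Appendix A, has three steps. First, the spectral set is typically either empty or large. The reason is that changing slightly more than $\sqrt n$ pattern symbols separates two pointers, which then behave as if their patterns were independent.

**Lemma 2** *We have $\Pr[\mathbf J=\emptyset]=\|h\|^2\to1-\alpha$. For every $\epsilon>0$ there is $\delta>0$ such that $\Pr[0<|\mathbf J|<\delta\sqrt n]\le\epsilon$ for all large $n$.*

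Second, the spectral set is clustered.

**Lemma 3** *For every $\ell\ge1$, $\mathbf E\,H_\ell(\mathbf J)\le2\sqrt{\lceil L/\ell\rceil}$.*

Third, no fixed feature correlates with the components on large clustered sets. Call $\omega:[L]\to[0,\infty)$ *admissible* if $\sum_b\omega(b)\log(2b)/b\le c_0$, for a small constant $c_0$ fixed in the proof. Define
$$W_\omega(J)=\sum_{\emptyset\ne S\subseteq J}\ \prod_{\text{gaps }b\text{ of }S}\omega(b).$$

**Lemma 4** *Let $\omega$ be admissible, and let $\mathcal J$ be a family of sets with $W_\omega(J)\ge W>0$ for all $J\in\mathcal J$. Then every function $g$ on $\Sigma^n$ satisfies*
$$\sum_{J\in\mathcal J}\mathbf E_u\langle g,f_J\rangle^2\le12\sqrt{L/W}\,\|g\|^2 .$$

This is the key step. A change in one pattern symbol survives the next $b$ symbols with probability about $b^{-1/2}$. Taking the inner product with $g$ averages over the text *before* squaring, so a gap $b$ costs about $b^{-1}$, which is nearly summable.

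### 3.2 A matching upper bound for product distributions

The argument for Lemma 3 also works in the coordinates of the text, and there are few clustered sets. Appendix B deduces the following.

**Theorem 2** *For every $\epsilon>0$ and $n\ge2$ there is one linear space of dimension at most $(4s)^{\lceil10\sqrt n/\epsilon\rceil}$ that approximates every extended shuffle ideal to squared error $\epsilon$ under every product distribution on $\Sigma^n$.*

**Corollary 1** *For every fixed expected squared error in $(0,\alpha)$, the best kernel machine for the random target needs $2^{\Theta(\sqrt n)}$ examples.*

## 4 Learning shuffle ideals under the hinge loss and from noisy labels

Support vector machines minimize the hinge loss under a norm constraint, which Theorem 1 does not address. Handling this loss also answers a question about noise. The algorithms of [1, 3] use statistical queries, so they tolerate labels flipped at a common rate $\eta<1/2$ ([12]). Under *$\eta$-Massart noise* the flip probability may depend on the string and the target, but is at most $\eta$.

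**Theorem 3** *Fix $\epsilon>0$ and $0<\eta<1/2$. Let $n$ be large and $\kappa=\exp(n^{1/100})$.*

*(a) For every map $\varphi$ from $\Sigma^n$ to the unit ball of a Hilbert space,*
$$\mathbf E_u\inf_{\|w\|\le\kappa}\mathbf E_x\big(1-f_u(x)\,w\cdot\varphi(x)\big)_+\ge2\beta-\epsilon .$$

*(b) There are flip probabilities $\eta_u(x)\le\eta$ with the following property. For every algorithm making at most $\kappa$ statistical queries of tolerance at least $1/\kappa$ to the noisy examples, some valid oracle forces expected classification error at least $\beta-\epsilon$ against $f_u$.*

*The data-free classifier $\operatorname{sign}h$ has expected hinge loss $2\beta+o(1)$ and expected error $\beta+o(1)$.*

Here approximation in $L^2$ is not enough. Appendix C first shows that slight noise in the pattern turns $f$ into $h$ almost everywhere.

**Lemma 5** *For every $\epsilon>0$, all large $n$ and all $\theta\in[n^{-1/16},1]$,*
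$$\Pr_{x,u}\big[\,|A_\theta f-h|>\epsilon\,\big]\le\exp(-n^{1/60}).$$
*Moreover $\mathbf E|h|\to1-2\beta$.*

Extrapolating to $\theta=0$ then removes the low-degree part of $f-h$ at a small pointwise cost.

**Lemma 6** *For every $\epsilon>0$ and all large $n$ there is a function $R(x,u)=R_u(x)$ with $|R-(f-h)|\le\epsilon$ everywhere and $\mathbf E_u\langle R_u,g\rangle^2\le\exp(-n^{1/70})\|g\|^2$ for all $g$.*

## 5 Learning shuffle ideals with the greedy heuristic

The heuristic of [3] extends its current pattern $\hat u$ one symbol at a time. In an example containing $\hat u$, a symbol $a$ consumes $\min\{T(\hat ua),n+1\}-T(\hat u)$ positions. Each consumed position earns $r_->0$ in a negative example and costs $r_+\ge0$ in a positive one. The most profitable symbol is appended. Once $\hat u$ misses a positive example, its last symbol is removed and it is returned.

No guarantee for the heuristic is given in [3]. Appendix D derives one from the gap computed in Lemma 2 of that paper, which completes the comparison.

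**Proposition 1** *For every $u\in\Sigma^L$ and any choice of rewards, the heuristic returns $u$ with probability $1-o(1)$ from $O(n\log n)$ uniform examples.*

## 6 Discussion

Under the uniform distribution, greedy recovery of a random pattern takes nearly linearly many examples. In squared error, kernel machines need $2^{\Theta(\sqrt n)}$ examples to gain any fixed amount over a predictor that sees none.

Our kernel bounds concern the squared and hinge losses. They do not rule out a predictor with a large loss but an accurate sign; general bounds of that kind meet barriers from circuit complexity ([11]). The exponent $1/100$ in Theorem 3 is not optimized, and we do not know whether it can be raised to $1/2$. It is also open how fast the Massart rate must vanish for efficient learning to be possible.

# Appendix

## A Proof of Theorem 1

Let $u'$ be a $\theta$-noisy copy of $u$, and run both pointers $p_i,p_i'$ on the same text. Let $\chi_i$ indicate that their awaited symbols agree at time $i$. Let $\mathcal G_i$ be generated by $x[1,i]$ and the pairs $(u_j,u_j')$ with $j\le\max(p_i,p_i')+1$. Given $\mathcal G_i$, all later text symbols and pairs are fresh. The next increments of the two pointers have conditional covariance $c_i=\chi_i/s-1/s^2$.

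**Lemma 7** *For integers $1\le M\le t$ and $0<\theta\le1$,*
$$\mathbf E\Big|\sum_{i<t}c_i-\rho vt\Big|\le C\Big(\frac t{\sqrt M}+\frac{M\sqrt t}\theta\Big).$$

**Proof** Since $2\rho/s-1/s^2=\rho v$, it suffices to compare $\sum\chi_i$ with $2\rho t$.

*The pointers are rarely close.* The difference $Z_i=p_i-p_i'$ is a martingale with steps in $\{0,\pm1\}$. For an integer $z$, the increment of $|Z_i-z|$ has conditional mean zero unless $Z_i=z$, in which case it indicates a move. Hence the expected number of moves out of $z$ in the first $t+1$ steps is
$$\mathbf E|Z_{t+1}-z|-|z|\le\sqrt{t+1}.$$

Given $\mathcal G_i$, a move occurs within two steps with probability at least $\theta/s^2$. Indeed, if $\chi_i=0$, the next step is a move with probability $2/s$. If $\chi_i=1$, both pointers advance with probability $1/s$, and the new awaited symbols then differ with probability at least $\theta(1-1/s)\ge\theta/2$. It follows that $\sum_{i<t}\Pr[Z_i=z]\le2s^2\sqrt{t+1}/\theta$, and so
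$$\sum_{i<t}\Pr[|Z_i|\le M]\le CM\sqrt t/\theta.\tag{1}$$

*Distant pointers agree a fraction $2\rho$ of the time.* Put $\Xi_i=|M^{-1}\sum_{k=i}^{i+M-1}\chi_k-2\rho|$. It is a function of the three strings
$$x[i+1,i+M],\qquad w=u[p_i+1,p_i+M],\qquad w'=u'[p_i'+1,p_i'+M].$$
If these were independent and uniform, $\chi$ would be a two-state Markov chain that leaves $1$ with probability $(s-1)/s^2$ and leaves $0$ with probability $2/s^2$. This chain mixes geometrically and has stationary mean $2\rho$. The mean of $\Xi_i$ would therefore be at most $C/\sqrt M$.

In our process, $w$ is uniform by Lemma 1. On the event $Z_i<-M$ it is determined by $\mathcal G_i$, while the text window and the last $M-1$ symbols of $w'$ are fresh. So each value of the triple occurs together with this event with probability at most $s\cdot s^{-3M}$. The event $Z_i>M$ is symmetric. Consequently
$$\mathbf E\,\Xi_i\le\Pr[|Z_i|\le M]+C/\sqrt M .$$
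Sum over $i<t$ and apply (1). Replacing each $\chi_i$ by its window average changes $\sum_{i<t}\chi_i$ by at most $M$, which is absorbed in the bound. ∎

**Proof of Lemma 2** Suppose $\theta\sqrt n\to\infty$. Apply Lemma 7 with $t=n$ and $M\to\infty$ slowly. Then $n^{-1}\sum_{i<n}c_i\to\rho v$ in probability. By the central limit theorem for linear combinations, $(p_n-L,\,p_n'-L)/\sqrt{vn}$ tends to a pair of standard Gaussians with correlation $\rho$. The product of their signs has mean $\frac2\pi\arcsin\rho$. Thus
$$\mathbf E(1-\theta)^{|\mathbf J|}=\mathbf E\,f(x,u)f(x,u')\to1-\alpha .$$

Taking $\theta=1$ proves the first claim. For $1\le k_n=o(\sqrt n)$, take $\theta=1/(2k_n)$. Since $(1-\theta)^{k_n}\ge1/2$, subtracting the two limits gives $\Pr[0<|\mathbf J|\le k_n]\to0$. If the second claim failed, a diagonal choice of $k_n$ would contradict this. ∎

**Proof of Lemma 3** Fix a block $(j,j']$. Obtain $u'$ by resampling it, and put $f'=f(x,u')$. The probability that $\mathbf J$ meets the block is $\frac12\|f-f'\|^2=2\Pr[f\ne f']$.

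Let $V_i=\Pr[f=+1\mid u,x[1,i]]$, and define $V_i'$ likewise. These are martingales in $i$. Put
$$\sigma=T(u[1,j]),\quad t=T(u[1,j']),\quad t'=T(u'[1,j']),\quad\tau=\min(t,t').$$
By Lemma 1, $V_\sigma=V'_\sigma$. At time $\tau$, the unmatched part of one pattern is a suffix of the unmatched part of the other. The events $f=+1$ and $f'=+1$ are therefore nested, given $u,u'$ and $x[1,\tau]$. By optional stopping and symmetry,
$$\Pr[f\ne f']=\mathbf E|V_\tau-V'_\tau|\le\|V_\tau-V_\sigma\|+\|V'_\tau-V'_\sigma\|\le2\|V_t-V_\sigma\|.\tag{2}$$
The intervals $(\sigma,t]$ of different blocks are disjoint. Hence the quantities $\|V_t-V_\sigma\|^2$ sum to at most $1/4$. Cauchy–Schwarz over the $\lceil L/\ell\rceil$ blocks finishes the proof. ∎

For a string $w$, let $q(w)=\max_{a,a'\in\Sigma}\Pr_x[T(aw)\ne T(a'w)]$.

**Lemma 8** *If $w$ is uniform in $\Sigma^{b-1}$, then $\mathbf E\,q(w)^2\le C\log(2b)/b$.*

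**Proof** We may assume $b$ is large. Let $\ell=\lceil3\log_2b\rceil$. Two factors of $w$ of length $\ell$ at given distinct positions agree with probability $s^{-\ell}$, even if they overlap. So with probability at least $1-1/b$, no such factor repeats. Fix such a $w$ and a symbol $a$. Then $aw$ has no repeated factor of length $\ell+1$.

Run two pointers along $aw$, starting from $0$ and $1$, until the second finishes. If they meet, then $T(aw)=T(w)$. The successive changes in their distance are fair $\pm1$ steps. While apart, they advance together at most $\ell$ times between changes. If they never meet, the distance therefore changes at least $b/(\ell+1)-1$ times.

A simple random walk started at $1$ avoids $0$ for that long with probability at most $C\sqrt{\ell/b}$. Applying this to both $a$ and $a'$ gives $q(w)\le C\sqrt{\ell/b}$. ∎

**Proof of Lemma 4** Put $G(u)=\langle g,f_u\rangle$, so that $G_J=\langle g,f_J\rangle$. First suppose $|g|\le1$.

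Let $S=\{j_1<\dots<j_k\}$ and $w_r=u[j_r+1,j_{r+1}-1]$. Let $u'$ be an independent pattern. For $E\subseteq S$, let $u^E$ agree with $u'$ on $E$ and with $u$ elsewhere. Then
$$|D_SG(u)|\le\mathbf E_{u'}\mathbf E_x\Big|\sum_{E\subseteq S}(-1)^{|E|}f(x,u^E)\Big|.\tag{3}$$
Fix $u,u'$. For $0\le r<k$, define a signed measure on text positions by
$$\nu_r=\sum_{E\subseteq\{j_1,\dots,j_r\}}(-1)^{|E|}\,\delta_{T(u^E[1,\,j_{r+1}-1])}.$$
The measure $\nu_0$ is a point mass, and $\nu_r(i)$ is determined by $x[1,i]$.

To pass from $\nu_{r-1}$ to $\nu_r$, replace each $\delta_i$ by a difference of two point masses. They sit at the ends of the leftmost embeddings of $u_{j_r}w_r$ and $u'_{j_r}w_r$ in the text after position $i$. This difference is independent of $\nu_{r-1}(i)$, and it is nonzero with probability at most $q(w_r)$. Hence
$$\mathbf E_x\|\nu_r\|_1\le2q(w_r)\,\mathbf E_x\|\nu_{r-1}\|_1 .$$
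The alternating sum in (3) is the integral against $\nu_{k-1}$ of a difference of two labels. Thus $|D_SG(u)|\le2\prod_{r<k}2q(w_r)$. The strings $w_r$ are independent, so Lemma 8 gives
$$\|D_SG\|^2\le4\prod_{\text{gaps }b\text{ of }S}C_1\log(2b)/b$$
for a constant $C_1$. Set $c_0=1/(2C_1)$. Summing over the first element of $S$ and over its gaps,
$$\sum_JW_\omega(J)\|G_J\|^2=\sum_{S\ne\emptyset}\|D_SG\|^2\prod_{\text{gaps }b\text{ of }S}\omega(b)\le4L\sum_{k\ge1}2^{-(k-1)}=8L.$$
In particular $\|\sum_{J\in\mathcal J}G_J\|\le\sqrt{8L/W}$.

Now suppose only $\|g\|=1$. Split $g$ according to whether $|g|\le y$. The large part has $L^1$ norm at most $1/y$, so its inner product with every $f_u$ is at most $1/y$ in absolute value. Therefore
$$\Big\|\sum_{J\in\mathcal J}G_J\Big\|\le y\sqrt{8L/W}+1/y .$$
Take $y=(W/8L)^{1/4}$ and square. ∎

**Proof of Theorem 1** The last claim follows from Lemma 2, since $\|f-h\|^2=1-\|h\|^2$.

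Fix $\epsilon$ and take $\delta$ from Lemma 2. For a power of two $t$, let $H(J)$ be the sum of $H_\ell(J)$ over the powers of two $\ell\in[t^2,L]$. By Lemma 3 and Markov's inequality, there is a constant $K$, independent of $t$, with $\Pr[H(\mathbf J)>K\sqrt n/t]\le\epsilon$. Choose a constant $\lambda\in(0,1]$ that makes $\omega(b)=\lambda b^{-1/4}$ admissible for all $n$. Then fix $t$ so large that $\lambda\sqrt t\,2^{-K/(2\delta)}\ge2$. Let
$$\mathcal J=\{J:\ |J|\ge\delta\sqrt n,\ H(J)\le K\sqrt n/t\}.$$
The nonempty sets outside $\mathcal J$ have spectral probability at most $2\epsilon$.

Let $J\in\mathcal J$ and $k=\lfloor|J|/t\rfloor$. For large $n$ we have $k\ge\delta\sqrt n/(2t)$, so $H(J)\le2Kk/\delta$. Divide the first $kt$ elements of $J$ into $k$ groups of size $t$. There are $t^k$ sets $S$ with one element from each group.

Each such $S$ has at most $H_\ell(J)$ gaps of length at least $\ell$, because their right endpoints lie in distinct blocks. Also, $\log_2b$ is at most $\log_2t^2$ plus the number of powers of two in $[t^2,b]$. The product of the gaps of $S$ is therefore at most $t^{2k}2^{H(J)}$. It follows that
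$$W_\omega(J)\ge t^k\lambda^k\big(t^{2k}2^{2Kk/\delta}\big)^{-1/4}\ge2^k\ge W:=2^{\delta\sqrt n/(2t)}.$$

Let $P$ be the orthogonal projection onto $\mathcal V$. It acts on $x$ alone, so the functions $Pf_J$ remain orthogonal. Applying Lemma 4 to an orthonormal basis of $\mathcal V$ gives
$$\mathbf E_u\|Pf_u\|^2=\sum_J\|Pf_J\|^2\le\|h\|^2+2\epsilon+12\sqrt{L/W}\,\dim\mathcal V .$$
For $c=\delta/(8t)$ the last term tends to zero. The mean squared distance from $f_u$ to $\mathcal V$ is thus at least $\alpha-2\epsilon-o(1)$. Rescaling $\epsilon$ completes the proof. ∎

## B Proof of Theorem 2

Let $F$ be the $\pm1$ label of an extended ideal. Decompose $F$ orthogonally in the text coordinates under the given product distribution, and let $\mathbf I\subseteq[n]$ be its spectral set. Put $V_i=\Pr[F=+1\mid x[1,i]]$.

Resample a block $(\sigma,\tau]$ of the text. At time $\tau$, each copy needs some suffix of the same pattern to embed in the same remaining text. These events are nested, so (2) holds with $t=\tau$. As in Lemma 3, $\mathbf E\,H_\ell(\mathbf I)\le2\sqrt{\lceil n/\ell\rceil}$.

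Place $[n]$ on the leaves of a complete binary tree with $n'<2n$ leaves. The paths from the root to the elements of a set $I$ contain $\sum_\ell H_\ell(I)$ nodes, where $\ell\le n'$ runs over powers of two. For $\mathbf I$, this count has mean at most $2\sum_\ell\sqrt{n'/\ell}\le10\sqrt n$. It exceeds $M=\lceil10\sqrt n/\epsilon\rceil$ with probability at most $\epsilon$.

At most $4^M$ sets have count at most $M$: record two bits per node, in breadth-first order, saying which children are present. Each such set $I$ has at most $M$ elements. The span of all functions of $x_I$, over these sets, therefore has dimension at most $(4s)^M$. It depends on neither the ideal nor the distribution. It contains the corresponding components of $F$, and the other components have total squared norm at most $\epsilon$. ∎

**Proof of Corollary 1** The span in Definition 2 has dimension at most $N+1$ and is independent of $u$, so Theorem 1 gives the lower bound.

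For the upper bound, take an orthonormal basis $\varphi_1,\dots,\varphi_d$ of the space in Theorem 2, and let $K(x,x')=\sum_k\varphi_k(x)\varphi_k(x')$. The predictor $N^{-1}\sum_if_u(x^i)K(x^i,\cdot)$ estimates each coefficient $\langle f_u,\varphi_k\rangle$ without bias and with variance at most $1/N$. Its expected squared error is at most $\epsilon+d/N$. ∎

## C Proof of Theorem 3

**Proof of Lemma 5** Let $\Lambda=\lfloor n^{1/4}\rfloor$ and $B=\lfloor n/\Lambda\rfloor$. All estimates below are uniform in $\theta\in[n^{-1/16},1]$.

*One block.* Let $z,w\in\Sigma^\Lambda$ be independent and uniform, and let $\tilde w$ be a $\theta$-noisy copy of $w$. Write $Y(z,y)$ for the length of the longest prefix of $y$ that embeds in $z$. Define
$$m(z)=\mathbf E_wY(z,w),\quad\mu(z,a,w)=\mathbf E_{\tilde w}Y(z,a\tilde w)-m(z),\quad\gamma(w)=\sum_{a\in\Sigma}\mathbf E_z\,\mu(z,a,w)^2 .$$
Lemma 1 and Jensen's inequality give $\mathbf E_z\mu(z,a,w)=0$ and $\gamma(w)\le C\Lambda$ for all $a,w$.

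Apply Lemma 7 with $t=\Lambda$ and $M=\lceil n^{1/24}\rceil$. For every noise rate at least $n^{-1/16}$,
$$\operatorname{Cov}(p_\Lambda,p'_\Lambda)=\rho v\Lambda+O(\Lambda n^{-1/48}).\tag{4}$$
At rate $1$ this covariance is $\operatorname{Var}m$. At rate $1-(1-\theta)^2$ it is the variance of $\mathbf E_{\tilde w}Y(z,\tilde w)$, whose mean given $z$ is $m(z)$. Subtracting,
$$\|\mathbf E_{\tilde w}Y(z,\tilde w)-m(z)\|^2\le C\Lambda n^{-1/48}.$$

The first symbol $a$ has little effect. The variable $1+Y(z,\tilde w)-Y(z,a\tilde w)$ is nonnegative. By Lemma 1 it has mean $1$ and fourth moment $O(\Lambda^2)$. By Hölder's inequality its second moment is $O(\Lambda^{2/3})$. Therefore
$$\mathbf E_w\gamma(w)\le C\Lambda n^{-1/48}.\tag{5}$$

*Concentration.* Cut the first $B\Lambda$ text symbols into blocks $z_1,\dots,z_B$. Run the pointer $\tilde p$ of a $\theta$-noisy copy $\tilde u$ of $u$. Let $Y_b$ be its advance in block $b$, and let $a_b$ be its awaited symbol at the start of that block. Let $w_b$ be the $\Lambda$ symbols of $u$ that follow the position of $a_b$. Put $X_b=Y_b-m(z_b)$ and $\mu_b=\mu(z_b,a_b,w_b)$. We claim that, except with probability $\exp(-n^{1/50})$ over $(x,u,\tilde u)$,
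$$\sum_bX_b^2=(1-\rho)vn+O\Big(\frac n{\log n}\Big),\qquad\sum_b\mu_b^2=O\Big(\frac n{\log n}\Big),\qquad\Big|\sum_b\mu_b\Big|\le\frac{\sqrt n}{\log n}.\tag{6}$$

Given the earlier text and $\tilde u$ up to the awaited symbol, the law of $X_b$ depends only on $a_b$. By symmetry of the alphabet it does not depend on $a_b$ either. So the $X_b$ are i.i.d., bounded by $\Lambda$, with second moment $v\Lambda-\operatorname{Var}m$. By (4) and Hoeffding's inequality, the first estimate fails with probability at most $\exp(-cn^{1/4}/\log^2n)$.

The path $\tilde p$ is independent of $u$ by Lemma 1. Except with probability $Be^{-c\Lambda}$, every $Y_b$ is at least $\Lambda/(2s)$. Given such a path, the windows $w_b$ with $b$ in one residue class modulo $2s$ are disjoint, hence independent and uniform. Hoeffding's inequality in each class and (5) give
$$\sum_b\gamma(w_b)\le Cn^{1-1/48},$$
except with total probability $\exp(-cn^{1/4})$.

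Now reveal $u$ and $\tilde u$ first, and then the text block by block. In this filtration the $\mu_b$ are martingale differences, bounded by $\Lambda$, with conditional variances at most $\gamma(w_b)$. Azuma's inequality, applied to $\mu_b^2$ minus its conditional mean, gives the second estimate except with probability $\exp(-cn^{1/4}/\log^2n)$. Freedman's inequality gives the third except with probability $\exp(-cn^{1/48}/\log^2n)$. This proves the claim.

*Conditioning on $(x,u)$.* Call $(x,u)$ good if (6) fails with conditional probability at most $1/n$. By Markov's inequality, the other pairs have probability at most $n\exp(-n^{1/50})$.

Fix a good pair, and reveal $\tilde u$ as the pointer reaches it. In this filtration $\mu_b$ is the conditional mean of $X_b$. Thus $(X_b-\mu_b)/\sqrt n$ are martingale differences bounded by $2\Lambda/\sqrt n\to0$. By (6), the sum of their squares tends in probability to $(1-\rho)v$, and $\sum\mu_b/\sqrt n$ tends to zero. The last $n-B\Lambda$ symbols contribute at most $\Lambda$ to $\tilde p_n$. Hence
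$$\frac{\tilde p_n-\sum_bm(z_b)}{\sqrt{(1-\rho)vn}}\to\mathcal N(0,1)\quad\text{in law}.$$
This holds along every sequence of noise rates and good pairs, so the distribution functions converge uniformly over them. With $\Phi$ the standard normal distribution function, on good pairs we obtain
$$A_\theta f(x,u)=2\Pr[\tilde p_n\ge L\mid x,u]-1=2\Phi\Big(\frac{\sum_bm(z_b)-L}{\sqrt{(1-\rho)vn}}\Big)-1+o(1).\tag{7}$$
The main term does not depend on $\theta$. Comparing with $A_1f=h$ proves the first assertion.

Finally, the $m(z_b)$ are i.i.d., bounded by $\Lambda$, with mean $\Lambda/s$ and variance given by (4). Since $\rho/(1-\rho)=1/s$, the argument of $\Phi$ in (7) tends in law to $\zeta/\sqrt s$, where $\zeta$ is standard normal. With $\zeta'$ an independent copy,
$$\mathbf E|h|\to\Pr\big[|\zeta'|\le|\zeta|/\sqrt s\big]=\tfrac2\pi\arctan(1/\sqrt s)=1-2\beta .\qquad∎$$

**Proof of Lemma 6** We use standard Chebyshev extrapolation. Let $\theta_*=n^{-1/16}$ and $k=\lfloor n^{1/32}\rfloor$. Let $\theta_0,\dots,\theta_k$ be the extremal points of the degree-$k$ Chebyshev polynomial rescaled to $[\theta_*,1]$. Let $e_0,\dots,e_k$ be the values at $0$ of the corresponding Lagrange polynomials.

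Then $\sum e_rP(\theta_r)=P(0)$ for all polynomials $P$ of degree at most $k$. In particular $\sum e_r=1$. The $e_r$ alternate in sign, so $\sum|e_r|$ is the absolute value at $0$ of the rescaled Chebyshev polynomial. For large $n$ this gives
$$\sum_r|e_r|\le\Big(\frac{1+\sqrt{\theta_*}}{1-\sqrt{\theta_*}}\Big)^k\le8 .$$

Put $R^0=f-\sum_re_rA_{\theta_r}f$. Its components with $|J|\le k$ vanish, and each other component is $f_J$ times a number of absolute value at most $9$. The constant weight $\omega=c/\log^2n$ is admissible, and $W_\omega(J)\ge(1+\omega)^{|J|-1}$ for nonempty $J$. By Lemma 4,
$$\mathbf E_u\langle R^0_u,g\rangle^2\le\exp(-cn^{1/32}/\log^2n)\|g\|^2 .$$

Next, $R^0-(f-h)=-\sum_re_r(A_{\theta_r}f-h)$. By Lemma 5, its absolute value exceeds $\epsilon$ on a set of probability at most $(k+1)\exp(-n^{1/60})$. Let $R=f-h$ on that set and $R=R^0$ elsewhere. Then $\|R-R^0\|^2\le Ck\exp(-n^{1/60})$, and Cauchy–Schwarz completes the proof. ∎

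**Proof of Theorem 3** A classifier that is independent of $u$ has expected error at least $(1-\mathbf E|h|)/2$, which tends to $\beta$. The classifier $\operatorname{sign}h$ attains this, and its hinge loss is twice its error.

(a) Take $R$ from Lemma 6. Put
$$\psi=\frac{\mathbb 1\{|h|\le1-\epsilon\}}{1+|h|+\epsilon},\qquad\xi=\psi fR .$$
Since $|fR-(1-fh)|\le\epsilon$, we have $0\le\xi\le1$. For every real $y$ it follows that
$$(1-fy)_+\ge\xi(1-fy)=\xi-\psi Ry .$$
For each $x$ we have $\mathbf E_u\xi\ge\psi(1-h^2-\epsilon)\ge1-|h|-2\epsilon$. Thus $\mathbf E\xi\ge2\beta-2\epsilon-o(1)$.

Apply Lemma 6 to each coordinate of $\psi\varphi$ in an orthonormal basis and sum. This gives $\mathbf E_u\|\mathbf E_x\psi R_u\varphi\|^2\le\exp(-n^{1/70})$. For any choice of vectors $w_u$ of norm at most $\kappa$, we get
$$|\mathbf E\,\psi R\ w_u\cdot\varphi|\le\kappa\exp(-n^{1/70}/2)=o(1).$$
Taking $y=w_u\cdot\varphi(x)$ and rescaling $\epsilon$ proves (a).

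(b) Take $R$ from Lemma 6 with accuracy $\eta$, and put $\bar y_u=(h+R_u)/(1+\eta)$. Then $f_u\bar y_u$ lies in $[\frac{1-\eta}{1+\eta},1]$. Flip the label with probability $\eta_u=(1-f_u\bar y_u)/2\in[0,\eta]$. The noisy label $y$ then has conditional mean $\bar y_u(x)$.

Every statistical query has the form $g_0(x)+y\,g_1(x)$ with $|g_1|\le1$. Fix the algorithm's random bits, and answer each query by $\mathbf Eg_0+\langle h,g_1\rangle/(1+\eta)$. This run does not depend on $u$.

An answer is valid for $u$ whenever $|\langle R_u,g_1\rangle|\le1/\kappa$. By Markov's inequality and a union bound, all the answers are valid except for a fraction $\kappa^3\exp(-n^{1/70})=o(1)$ of the patterns. Let the oracle give these answers whenever they are valid, and exact answers otherwise. With probability $1-o(1)$ the output coincides with a classifier independent of $u$. Its expected error is therefore at least $\beta-o(1)$. ∎

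## D Proof of Proposition 1

Suppose the heuristic has found $\hat u=u[1,\ell]$ with $\ell<L$. Put $\sigma=T(\hat u)$ and $a=u_{\ell+1}$. A symbol $b$ consumes
$$d_b=\sum_{t\ge0}\mathbb 1\{\sigma+t\le n\text{ and }b\text{ does not occur in }x[\sigma+1,\sigma+t]\}$$
positions. Given $\sigma$, the $t$-th event has the same probability for every $b$. So $\mathbf E\,d_b$ does not depend on $b$.

On the $t$-th event for $a$, the pointer at time $\sigma+t$ equals $\ell$. On the $t$-th event for $b\ne a$, it is at least $\ell$. Hence every term contributes nonnegatively to $\mathbf E(d_b-d_a)\mathbb 1\{f_u=+1\}$. The term $t=1$ contributes
$$\Delta=\frac1s\sum_{i<n}\Pr[\sigma=i]\,\Pr\big[\mathrm{Bin}(n-i-1,\tfrac1s)=L-\ell-1\big]=\frac1s\Pr\big[\mathrm{Bin}(n-1,\tfrac1s)=L-1\big],$$
which is $\Theta(n^{-1/2})$. The reward of $a$ minus that of $b$ is
$$r_-\sum_{\text{all examples}}(d_a-d_b)+(r_-+r_+)\sum_{\text{positive examples}}(d_b-d_a).$$

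The variables $d_b$ have geometric tails. For $N=\lceil Cn\log n\rceil$, Bernstein's inequality shows that with probability $1-o(1)$ both sums are within $N\Delta/3$ of their means, for all $\ell$ and $b$ at once. Every reward difference is then positive, so the heuristic builds $u$. It cannot stop earlier, because prefixes of $u$ embed in all positive examples.

Finally, $\Pr[T(u)=n]=\Delta$, so with probability $1-o(1)$ the sample contains a string with $T(u)=n$. Every proper extension of $u$ misses this positive example, and the heuristic returns $u$. ∎
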